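# Completeness of NIL by Counting Vacant Cells

Claude

*Autonomous unpublished manuscript*

**Abstract.** The NIL algorithm of Chen et al. learns polynomial interpolants by alternating support vector machines with a search for counterexamples. Its main guarantee is termination whenever the two formulas have bounded solution sets and can be separated with positive margin. We give a direct one-paragraph proof: fix a fine grid in advance, and use the number of cells without a sample as a ranking function. The proof needs no infinite runs, convex hulls, volumes or duality, and it also covers the variant of NIL with a tolerance. For the variant with shrinking tolerance, we show that the published convergence theorem is false as stated, and we prove convergence almost everywhere instead.

**Keywords:** Nonlinear Craig interpolant · Counterexample-guided learning · Termination · Ranking function

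## 1 Introduction

Craig interpolants allow a verifier to explain why two formulas conflict using only their shared variables, and have long been used in model checking [13]. For nonlinear arithmetic, they can be obtained by semidefinite programming [5,6] or by interpolating individual models [9]. Sharma et al. [16] proposed to learn interpolants as classifiers. Chen et al. [4] extended this approach to polynomial classifiers with the counterexample-guided algorithm NIL. Their main theorem states that NIL is complete on bounded sets that are separable with positive margin.

Termination of such loops has been proved in three ways. In [4], the counterexamples of a hypothetical infinite run are surrounded by disjoint balls whose total volume is too large. Related arguments appear in Mutapcic and Boyd [14], Ravanbakhsh and Sankaranarayanan [15], and Berger and Sankaranarayanan [1]. Masti et al. [12] instead extract convergent subsequences of counterexamples and candidates. The third way measures the progress of the optimizer, as done by Li and Long [11] for hyperplanes through the origin and by Ho-Nguyen et al. [7] for hyperplanes with an offset.

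In this paper, we reduce the completeness of NIL to the reason why counterexample-guided learning terminates on a finite domain, namely that no counterexample can occur twice. We cut the two solution sets into finitely many small cells. Once a cell contains a sample, every later candidate is correct on the whole cell. Hence every refuted candidate uses up a vacant cell.

The lower bound on the margin of a candidate is the same as in [4]. Partitions into small cells of equal label are familiar in learning theory, see e.g. Xu and Mannor [17]. Our contribution is to observe that these two facts alone prove the theorem.

*Example 1.* Let $\phi$ be $1\le x<5$ and $\psi$ be $-5<x\le-1$, and consider linear classifiers. Take as cells the eight half-open unit intervals that make up the two sets. NIL places its threshold midway between the closest samples of opposite labels, so at distance at least $1$ from every sample. A counterexample therefore never falls in an occupied cell. At least two cells are occupied initially, so at most six candidates are refuted.

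Sects. 2 and 3 fix the notation and recall the algorithms. Sect. 4 states the results, whose proofs are in Appx. A. Sect. 5 compares the argument with earlier ones, and Sect. 6 concludes.

## 2 Preliminaries

Let $\phi(\mathbf x,\mathbf y)$ and $\psi(\mathbf x,\mathbf z)$ be formulas over the reals, each satisfiable, with common variables $\mathbf x=(x_1,\dots,x_n)$. Let $S^+,S^-\subseteq\mathbb R^n$ be the projections onto $\mathbf x$ of their solution sets $[\![\phi]\!]$ and $[\![\psi]\!]$, and put $S=S^+\cup S^-$. The conjunction $\phi\wedge\psi$ is unsatisfiable exactly when $S^+$ and $S^-$ are disjoint. In that case a point $u\in S^\pm$ has the *label* $\ell(u)=\pm1$.

### 2.1 Craig Interpolant

**Definition 1 (Interpolant).** A formula $I(\mathbf x)$ is an *interpolant* of $\phi$ and $\psi$ if $\phi\models I$ and $I\wedge\psi\models\bot$. Equivalently, $I$ is true on $S^+$ and false on $S^-$.

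### 2.2 Support Vector Machines

Fix a degree $m\ge1$. The *feature map* $\Phi:\mathbb R^n\to\mathbb R^{\tilde d}$ lists the nonconstant monomials of degree at most $m$, with positive weights determined by the polynomial kernel. A *classifier* is a function $f=w^{\mathrm T}\Phi+b$ with $\|w\|=1$. Thus $f(u)$ is the signed distance from $\Phi(u)$ to a hyperplane, and the Cauchy–Schwarz inequality gives

$$|f(u)-f(v)|\le\|\Phi(u)-\Phi(v)\|.\tag{1}$$

The *functional margin* of $f$ on a set $X\subseteq S$ is $2\inf_{u\in X}\ell(u)f(u)$. An interpolant has functional margin $\gamma>0$ if it is given by the sign of a classifier with margin $\gamma$ on $S$.

Given a finite $X\subseteq S$ containing both labels, a support vector machine (SVM) [2] returns the classifier of largest margin on $X$. It fails if no classifier has positive margin. Concretely, it solves

$$\text{minimize }\|w\|^2\quad\text{subject to}\quad \ell(u)\,(w^{\mathrm T}\Phi(u)+b)\ge1\ \text{ for all }u\in X,\tag{2}$$

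and divides the solution by $\|w\|$. As in [4], arithmetic is assumed to be exact.

## 3 Learning Interpolants

### 3.1 The Core Algorithm

The algorithm $\mathrm{NIL}(\phi,\psi,m)$ of [4] runs as follows.

1. Abort if $\phi\wedge\psi$ is satisfiable. Otherwise choose a finite set $X\subseteq S$ of *samples* containing both labels.
2. Run the SVM on $X$. Abort if it fails, and otherwise call its output $f$ the *candidate*.
3. Check whether $f\ge0$ is an interpolant, and return it if so.
4. Add to $X$ one or more misclassified points of $S$, called *counterexamples*, and go to step 2.

The choices in steps 1 and 4 are arbitrary. Every counterexample $u$ satisfies $\ell(u)f(u)\le0$. We use nothing else about it, so $f>0$ would serve equally well in step 3.

### 3.2 Variants of NIL

For $\delta>0$, the variant $\mathrm{NIL}_\delta$ accepts $u$ as a counterexample only if $\ell(u)f(u)\le-\delta$. A candidate with no such counterexample is returned as an *interpolant with tolerance $\delta$*. Our results are unaffected if this inequality is made strict for either label.

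The variant $\mathrm{NIL}^*_{\delta,B}$ proceeds in *stages* $i=1,2,\dots$ until it finds an interpolant. Stage $i$ runs the loop with tolerance $\delta_i=2^{1-i}\delta$ and takes counterexamples only from

$$S_i=\{u\in S:\|\Phi(u)\|_\infty\le2^{i-1}B\}.$$

## 4 Soundness, Completeness and Convergence

Our theorems are numbered as their counterparts in [4]. The first merely records the check in step 3.

**Theorem 1 (Soundness of NIL).** *Any formula returned by $\mathrm{NIL}(\phi,\psi,m)$ is an interpolant of $\phi$ and $\psi$ of degree at most $m$.*

The main theorem is the following.

**Theorem 2 (Conditional Completeness of NIL).** *Let $[\![\phi]\!]$ and $[\![\psi]\!]$ be bounded, and suppose that $\phi$ and $\psi$ have an interpolant of degree at most $m$ with functional margin $\gamma>0$. Then every run of $\mathrm{NIL}(\phi,\psi,m)$ terminates and returns an interpolant.*

The proof bounds the number of refuted candidates by the number of cells. Since $\Phi$ is Lipschitz on bounded sets, this is $O(\gamma^{-n})$ as $\gamma\to0$, for fixed $n$, $\Phi$ and bounding box. A separate short argument gives a bound in which no dimension appears. It is not used elsewhere in the paper.

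**Proposition 1 (Dimension-free bound).** *Under the hypotheses of Theorem 2, at most $4D^2/\gamma^2$ candidates are refuted, where $D$ is the diameter of $\Phi(S)$.*

When the margin is zero, the tolerance determines the size of the cells.

**Theorem 3 (Completeness of $\mathrm{NIL}_\delta$ with zero margin).** *Let $[\![\phi]\!]$ and $[\![\psi]\!]$ be bounded and $\delta>0$. Then every run of $\mathrm{NIL}_\delta(\phi,\psi,m)$ terminates. If some polynomial inequality of degree at most $m$ is an interpolant, the run returns an interpolant with tolerance $\delta$.*

The last hypothesis makes precise the existence assumption of [4, Theorem 3]. It cannot be relaxed to an equation, or to an interpolant with tolerance $\delta$. Indeed, for $m=1$, $S^+=\{0\}$ and $S^-=\{\pm\varepsilon\}$ with $\varepsilon$ small, both of these exist, yet the SVM fails if all three points are sampled.

Theorem 4 of [4] asserts that, if an interpolant exists, then each interior point of $[\![\phi]\!]$ or $[\![\psi]\!]$ is classified correctly by all but finitely many candidates of $\mathrm{NIL}^*_{\delta,B}$. This assertion is false.

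**Proposition 2 (Failure of pointwise convergence).** *Let $\phi$ be $x_1^2+x_2^2>0$ and $\psi$ be $x_1^2+x_2^2=0$, so that $\phi$ is itself a quadratic interpolant. With the kernel $(\mathbf x^{\mathrm T}\mathbf x'+1)^2$, the algorithm $\mathrm{NIL}^*_{1/3,\,2}(\phi,\psi,2)$ has an infinite run in which every candidate misclassifies the interior point $(1,0)$ of $[\![\phi]\!]$.*

The proof in [4] compares a ball in the input space with a tolerance measured in the feature space. Taking interiors in the feature space instead would make the assertion vacuous for $m\ge2$, since $\Phi(\mathbb R^n)$ then has empty interior. The following weaker statement does hold.

**Theorem 4 (Almost-everywhere convergence of $\mathrm{NIL}^*_{\delta,B}$).** *Suppose that some polynomial inequality of degree at most $m$ is an interpolant of $\phi$ and $\psi$. Then every stage of $\mathrm{NIL}^*_{\delta,B}(\phi,\psi,m)$ ends without aborting. In an infinite run, let $f_i$ be the last candidate of stage $i$. Then Lebesgue-almost every $u\in S$ satisfies $\ell(u)f_i(u)>0$ for all sufficiently large $i$.*

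## 5 Comparison with Existing Proofs

**The volume argument.** The shortest earlier proof of Theorem 2 that we know is the original one. It assumes an infinite run and selects a label with infinitely many counterexamples. It then bounds the margins through convex hulls, shows that the counterexamples are pairwise far apart, surrounds them by disjoint balls, and compares volumes in $\mathbb R^{\tilde d}$.

We keep the margin bound and the distance estimate (1), and replace the rest by a count of cells. Only a single iteration has to be examined. The original proof is already short, so the saving is modest, and it amounts to passing from a packing built along the run to a covering fixed beforehand. The new proof also assumes less. It uses only the continuity of $\Phi$, and so applies unchanged to homogeneous kernels and to infinite-dimensional feature spaces, where Lebesgue volume is unavailable.

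**The progress argument.** Ho-Nguyen et al. [7, Theorem 4.1] bound the number of mistakes of an SVM that is retrained after each one. This also yields Theorem 2 when counterexamples are added singly. Their proof uses the duality between margins and distances of convex hulls, followed by four lemmas. In return, it covers general norms and gives finer bounds.

Our proof of Proposition 1 is a short Euclidean form of the progress argument that avoids duality. It follows Li and Long [11] in tracking $\|w\|^2$, and Ishibashi et al. [8] in cancelling the offset with two points of opposite labels. Even this form needs support vectors, a first-order optimality condition and a comparison of successive candidates. The proof of Theorem 2 needs none of these.

## 6 Conclusions

NIL terminates because the number of vacant cells decreases with every refuted candidate. Boundedness makes this number finite, and the margin or the tolerance keeps counterexamples out of occupied cells. With shrinking tolerance, the last candidates of the stages are eventually correct at almost every point, though not necessarily at every interior point. We leave open whether a suitable rule for choosing counterexamples restores convergence at all interior points.

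## A Proofs of Theorems

*Proof (of Theorem 1).* Candidates have degree at most $m$, and step 3 checks Definition 1. ∎

*Proof (of Theorem 2).* The map $\Phi$ is uniformly continuous on the bounded set $S$. A fine enough grid therefore cuts each of $S^+$ and $S^-$ into finitely many *cells*, with $\|\Phi(u)-\Phi(v)\|<\gamma/2$ for all $u,v$ in the same cell. The given interpolant has margin at least $\gamma$ on any set of samples. So NIL never aborts, and each candidate $f$, being optimal, also has margin at least $\gamma$ on the current samples. If $u$ shares a cell with a sample $v$, then $\ell(u)=\ell(v)$ and (1) gives

$$\ell(u)f(u)\ \ge\ \ell(v)f(v)-\|\Phi(u)-\Phi(v)\|\ >\ \gamma/2-\gamma/2\ =\ 0,$$

so $u$ is not a counterexample. Hence every execution of step 4 decreases the number of cells without a sample. NIL therefore stops at step 3, where it returns an interpolant. ∎

*Proof (of Proposition 1).* The classifier of the given interpolant, multiplied by $2/\gamma$, is always feasible for (2). Every optimal solution thus has $\|w\|^2\le4/\gamma^2$, and it suffices to show that each refutation increases $\|w\|^2$ by at least $1/D^2$.

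Let $h=w^{\mathrm T}\Phi+b$ and $h'=w'^{\mathrm T}\Phi+b'$ be successive optimal solutions, and let $u$ be a counterexample added between them. By symmetry assume $\ell(u)=1$, so that $h(u)\le0$ and $h'(u)\ge1$. Some earlier negative sample $v$ has $h(v)=-1$. Otherwise, adding a small constant to $h$ would make all its constraints strict, and it could then be scaled down. Since $h'(v)\le-1$,

$$1\le(h'-h)(u)-(h'-h)(v)\le D\,\|w'-w\|.$$

The segment from $h$ to $h'$ is feasible for the earlier program, so optimality of $h$ gives $w^{\mathrm T}(w'-w)\ge0$. Hence $\|w'\|^2\ge\|w\|^2+\|w'-w\|^2\ge\|w\|^2+1/D^2$. ∎

*Proof (of Theorem 3).* Choose cells as for Theorem 2, with $\delta$ in place of $\gamma/2$. Every candidate satisfies $\ell(v)f(v)>0$ at every sample $v$. By (1), $\ell(u)f(u)>-\delta$ throughout the cell of $v$. Counterexamples again lie in vacant cells, so the run terminates.

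Now suppose that $q>0$ or $q\ge0$ is an interpolant, with $\deg q\le m$. Then step 1 does not abort. For a finite set of samples and small enough $\varepsilon>0$, the polynomial $q-\varepsilon$ or $q+\varepsilon$, respectively, is positive on the positive samples and negative on the negative ones. It is therefore a positive multiple of a classifier with positive margin on the samples. So the SVM never fails, and the run ends by passing the check with tolerance $\delta$. ∎

*Proof (of Proposition 2).* Here $\Phi=(\sqrt2x_1,\sqrt2x_2,x_1^2,\sqrt2x_1x_2,x_2^2)$. Put $t_k=4^{-k}$, and let $X_k$ consist of the negative sample $(0,0)$ and the positive samples $(0,\pm t_j)$ for $0\le j\le k$. Any $h=w^{\mathrm T}\Phi+b$ that is feasible for (2) on $X_k$ satisfies

$$4\le h(0,t_k)+h(0,-t_k)-2h(0,0)=2w_5t_k^2 .$$

Thus $\|w\|\ge2/t_k^2$. Equality forces $h=2x_2^2/t_k^2-1$, which is feasible. The candidate on $X_k$ is therefore

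$$g_k=x_2^2-t_k^2/2 .$$

It is correct at the origin and wrong at $(1,0)$. In particular, it never gives an interpolant.

Start with $X_0$, and suppose inductively that stage $4k+1$ begins with $X_k$. The tolerance of this stage is $t_k^2/3$. The points $(0,\pm t_{k+1})$ lie in $S_1\subseteq S_{4k+1}$, and there $g_k=-7t_k^2/16<-t_k^2/3$. Add both, as permitted in [4, Sect. 3.1], to obtain $X_{k+1}$. The new candidate satisfies $g_{k+1}\ge-t_k^2/32$ everywhere, while stages $4k+1,\dots,4k+4$ have tolerance at least $t_k^2/24$. These stages therefore end without further counterexamples, and stage $4k+5$ begins with $X_{k+1}$. The run is infinite, and its only candidates are the $g_k$. ∎

*Proof (of Theorem 4).* Each $S_i$ is bounded, because $\Phi$ includes the linear monomials. The proof of Theorem 3, with cells covering only $S_i$, shows that stage $i$ ends without aborting. At that point $\ell f_i\ge-\delta_i$ on $S_i$.

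We use the inequality of Brudnyi and Ganzburg [3]. For a convex body $V\subset\mathbb R^n$, a subset $E\subseteq V$ of Lebesgue measure $|E|>0$, and a real polynomial $p$ of degree at most $m$, it states that

$$\sup_V|p|\le\bigl(4n|V|/|E|\bigr)^m\sup_E|p| .$$

Fix a closed cube $V$. For large $i$ we have $V\cap S\subseteq S_i$, so any $u\in V\cap S$ with $\ell(u)f_i(u)\le0$ lies in $E_i=\{u\in V:|f_i(u)|\le\delta_i\}$. All norms on the polynomials of degree at most $m$ are equivalent, and each $f_i$ has $\|w\|=1$. Hence $\sup_V|f_i|\ge c$ for some $c>0$ independent of $i$, and so

$$|E_i|\le4n|V|\,(\delta_i/c)^{1/m}.$$

These bounds are summable. By the Borel–Cantelli lemma [10], almost every point of $V$ lies in only finitely many $E_i$. Covering $\mathbb R^n$ by countably many cubes completes the proof. ∎
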